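# A short proof of local superlinear convergence for a parallel Newton-type method for nonlinear model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given that the parallel Newton-type method of Deng and Ohtsuka converges superlinearly from sufficiently accurate initial data. The problem functions are assumed to be twice continuously differentiable. The Jacobian of the Euler–Lagrange equations is assumed to be nonsingular at the solution on every tail of the horizon, as the original statement also requires. One matrix identity shows that an iteration with exact stage matrices is a Newton step. Each stage matrix is computed from the current iterate and the matrix of the next stage, so an invariant neighborhood can be chosen stage by stage using continuity alone. The proof needs no perturbation bounds, blockwise expansions, or Lipschitz conditions.

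*Keywords:* Nonlinear model predictive control; Parallel Newton-type method; Superlinear convergence

## 1. Introduction

Nonlinear model predictive control (NMPC) computes its feedback by solving an optimal control problem within each sampling period. Newton-type solvers suit this task because the previous solution is usually a good starting point. Their linear systems are banded and can be solved by a Riccati recursion at a cost proportional to the horizon length (Rao, Wright, & Rawlings, 1998). That recursion, however, visits the stages one at a time.

Parallel alternatives are of two kinds. Some compute the exact Newton step in logarithmic parallel time (Nielsen & Axehill, 2014; Iacob, Abdulsamad, & Särkkä, 2024). Others accept an approximate step, for example from a decomposition of the horizon (Na, Anitescu, & Kolar, 2021; Bhan, Mahoney, & Na, 2026). The method of Deng and Ohtsuka (2019) is of the second kind. Each stage uses the matrix that its successor produced one iteration earlier, so all inversions can run simultaneously. The method underlies the toolkit ParNMPC (Deng & Ohtsuka, 2020; see also Deng, 2020).

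The main result of Deng and Ohtsuka (2019), their Theorem 2, is that the method converges locally and superlinearly despite this delay. The proof in that article is the only one known to us, and it is our point of comparison. It combines an equivalence theorem, two perturbation bounds for inverses, an estimate for a Jacobian assembled from several past iterates, and an expansion of every block of the step matrix into sums of products.

Here the full theorem is derived from one matrix identity and the continuity of matrix inversion. The ingredients are known:

- The identity is the usual factorization of a block tridiagonal matrix, in the product form used for block preconditioners (Concus, Golub, & Meurant, 1985).
- Viewing the step as an approximate inverse Jacobian times the residual is classical (Ortega & Rheinboldt, 1970), and the original proof also does so.
- Chow and Patel (2015) use triangular dependence to prove convergence of parallel factorization sweeps for a fixed matrix.
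- Quirynen, Gros, and Diehl (2018) analyze a different Newton-type method jointly with its auxiliary matrices.
- Treating the components of a triangular system in turn is familiar from stability theory (Vidyasagar, 1980).

The contribution of this paper is to combine these ideas into a proof that avoids the estimates above.

Section 2 sets up the equations, and Section 3 describes the method. Section 4 proves the convergence theorem, and Section 5 concludes. The appendices contain two short calculations.

## 2. Problem formulation

### 2.1. Nonlinear model predictive control

For an initial state $x_0=\bar x_0$ and given parameters $p_i$, reverse-time discretization leads to the problem

$$
\begin{aligned}
\min\ & \sum_{i=1}^N L(u_i,x_i,p_i)+\varphi(x_N,p_N)\\
\text{s.t. }\ & x_{i-1}+\mathscr F(u_i,x_i,p_i)=0,\quad C(u_i,x_i,p_i)=0,\quad i=1,\dots,N.
\end{aligned}
$$

Throughout, $L,\varphi,\mathscr F,C$ are twice continuously differentiable and $x_i\in\mathbb R^{n_x}$. With the Hamiltonian $\mathcal H:=L+\lambda^T\mathscr F+\mu^TC$, the Euler–Lagrange equations of stage $i$ are

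$$
\mathcal U_i:=\begin{bmatrix}
x_{i-1}+\mathscr F(u_i,x_i,p_i)\\
C(u_i,x_i,p_i)\\
\mathcal H_u^T(\lambda_i,\mu_i,u_i,x_i,p_i)\\
\lambda_{i+1}+\mathcal H_x^T(\lambda_i,\mu_i,u_i,x_i,p_i)
\end{bmatrix}=0. \tag{1}
$$

For $i=N$, the term $\lambda_{N+1}$ is replaced by $\varphi_x^T(x_N,p_N)$.

### 2.2. Notations

Let $\mathcal V_i:=(\lambda_i,\mu_i,u_i,x_i)\in\mathbb R^n$. Stacking the stages turns (1) into $\mathcal U(\mathcal V)=0$, where $\mathcal U:\mathbb R^{nN}\to\mathbb R^{nN}$ is continuously differentiable. Its Jacobian is

$$
J(\mathcal V)=\operatorname{diag}\big(J_1(\mathcal V),\dots,J_N(\mathcal V)\big)+J_U+J_L, \tag{2}
$$

where $J_i:=\partial\mathcal U_i/\partial\mathcal V_i$. The matrices $J_U$ and $J_L$ are constant, and their only nonzero blocks are

$$
(J_U)_{i,i+1}=\mathcal B_U:=\begin{bmatrix}0&0\\ I_{n_x}&0\end{bmatrix},\qquad
(J_L)_{i+1,i}=\mathcal B_L:=\begin{bmatrix}0&I_{n_x}\\ 0&0\end{bmatrix}.
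$$

The submatrix of $J$ with block rows and columns $i,\dots,N$ is written $J_{i:N}$. A superscript $k$ counts iterations. Vectors carry the Euclidean norm and matrices the induced norm. Measuring the initial matrices in another norm would change only the radius $\delta_h$ in Theorem 1.

## 3. Backward correction method and its parallelization

### 3.1. Backward correction method

For $Y\in\mathbb R^{n\times n}$, define

$$
\Phi_i(\mathcal V,Y):=\big(J_i(\mathcal V)-\mathcal B_UY\mathcal B_L\big)^{-1}
$$

wherever the inverse exists. The domain of $\Phi_i$ is open, and $\Phi_i$ is continuous on it. The sequential backward correction method computes the exact stage matrices

$$
H_{i(bc)}(\mathcal V):=\Phi_i\big(\mathcal V,H_{i+1(bc)}(\mathcal V)\big),\quad i=N,\dots,1, \tag{3}
$$

starting from $H_{N+1(bc)}:=0$. We write

$$
H_{(bc)}:=\operatorname{diag}(H_{1(bc)},\dots,H_{N(bc)}),\qquad
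\Theta_{i(bc)}:=\mathcal B_UH_{i(bc)}\mathcal B_L.
$$

### 3.2. Parallel method

The parallel method takes the coupling matrices from the preceding iteration. At $k=0$, they are supplied as initial data.

> **Algorithm 1** ($k$-th iteration of the parallel method)
>
> **Input:** $\mathcal V^k$ and $\Theta_1^{k-1},\dots,\Theta_N^{k-1}$, with $\Theta_{N+1}^{k-1}=0$.
>
> **Step 1.** For $i=1,\dots,N$ in parallel, compute
> $$H_i^k=\big(J_i(\mathcal V^k)-\Theta_{i+1}^{k-1}\big)^{-1},\quad \Theta_i^k=\mathcal B_UH_i^k\mathcal B_L,\quad a_i=-H_i^k\,\mathcal U_i(\mathcal V^k).$$
>
> **Step 2.** Set $b_N=a_N$ and $b_i=a_i-H_i^k\mathcal B_Ub_{i+1}$ for $i=N-1,\dots,1$.
>
> **Step 3.** Set $c_1=b_1$ and $c_i=b_i-H_i^k\mathcal B_Lc_{i-1}$ for $i=2,\dots,N$.
>
> **Output:** $\mathcal V^{k+1}=\mathcal V^k+c$ and $\Theta_1^k,\dots,\Theta_N^k$.

This is Algorithm 2 of Deng and Ohtsuka (2019), with $a,b,c$ denoting the total increment after each of its three steps. In their notation, $\Theta_i^k=\operatorname{diag}(0,\Lambda_i^k)$, where $\Lambda_i^k$ is the leading $n_x\times n_x$ block of $H_i^k$. The vectors $\mathcal B_Ub_{i+1}$ and $\mathcal B_Lc_{i-1}$ are their corrections $d_{\lambda_{i+1}}$ and $d_{x_{i-1}}$, padded with zeros.

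Put $H^k:=\operatorname{diag}(H_1^k,\dots,H_N^k)$ and $H_{N+1}^k:=0$. Step 1 gives the delayed form of (3):

$$
H_i^{k+1}=\Phi_i(\mathcal V^{k+1},H_{i+1}^k),\quad k\ge0. \tag{4}
$$

As in the original article, the deviation from the backward correction method is measured by

$$
h_i^k:=\Theta_i^{k-1}-\Theta_{i(bc)}(\mathcal V^k). \tag{5}
$$

In particular, $h_{N+1}^k=0$, and $h^0=(h_1^0,\dots,h_N^0)$ is the error in the initial matrices.

## 4. Convergence

**Assumption 1.** $\mathcal U(\mathcal V^*)=0$, and $J_{i:N}(\mathcal V^*)$ is nonsingular for $i=1,\dots,N$.

Deng and Ohtsuka (2019) record this nonsingularity immediately after their Assumption 1 and use it in their proof. Remark 1 shows that it cannot be omitted.

Lemma 1 says that the exact stage matrices exist, and Lemma 2 says that they produce a Newton step. Theorem 1 then follows by continuity.

**Lemma 1.** *Under Assumption 1, $H_{(bc)}$ is defined and continuous near $\mathcal V^*$.*

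**Lemma 2.** *The matrix*

$$
P(H):=(I+HJ_L)^{-1}(I+HJ_U)^{-1}H
$$

*is defined for every block diagonal $H=\operatorname{diag}(H_1,\dots,H_N)$ and is continuous in $H$. Whenever $H^k$ exists,*

$$
\mathcal V^{k+1}=\mathcal V^k-P(H^k)\,\mathcal U(\mathcal V^k). \tag{6}
$$

*Whenever $H_{(bc)}(\mathcal V)$ exists,*

$$
P\big(H_{(bc)}(\mathcal V)\big)\,J(\mathcal V)=I. \tag{7}
$$

The lemmas are proved in Appendices A and B.

**Theorem 1** (Deng & Ohtsuka, 2019, Theorem 2). *Under Assumption 1, there exist $\delta_{\mathcal V},\delta_h>0$ with the following property. If $\|\mathcal V^0-\mathcal V^*\|<\delta_{\mathcal V}$ and $\|h_i^0\|<\delta_h$ for all $i$, then every iteration of Algorithm 1 is well defined, and*

$$
\|\mathcal V^{k+1}-\mathcal V^*\|\le\omega_k\|\mathcal V^k-\mathcal V^*\|,\qquad \omega_k\le\tfrac12,\qquad \omega_k\to0.
$$

*Thus the iterates stay in the ball of radius $\delta_{\mathcal V}$ about $\mathcal V^*$ and converge Q-superlinearly. Both radii can be taken as small as desired.*

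**Proof.** Write $H^*:=H_{(bc)}(\mathcal V^*)$, with diagonal blocks $H_i^*$, and put $H_{N+1}^*:=0$. By (3), $\Phi_i(\mathcal V^*,H_{i+1}^*)=H_i^*$. Define

$$
\omega(\mathcal V,H):=\Big\|I-P(H)\int_0^1J\big(\mathcal V^*+t(\mathcal V-\mathcal V^*)\big)\,dt\Big\|.
$$

This function is continuous, and $\omega(\mathcal V^*,H^*)=0$ by (7). The integral maps $\mathcal V-\mathcal V^*$ to $\mathcal U(\mathcal V)$. Hence, whenever $H^k$ exists, (6) gives

$$
\|\mathcal V^{k+1}-\mathcal V^*\|\le\omega_k\|\mathcal V^k-\mathcal V^*\|,\qquad \omega_k:=\omega(\mathcal V^k,H^k). \tag{8}
$$

*Choice of radii.* Choose $r_1>0$ such that $\omega(\mathcal V,H)\le\frac12$ whenever $\|\mathcal V-\mathcal V^*\|<r_1$ and $\|H_i-H_i^*\|<r_1$ for all $i$. For $i=1,\dots,N$ in turn, use the continuity of $\Phi_i$ on its open domain to choose $r_{i+1}\in(0,r_i]$ such that

$$
\left.\begin{aligned}\|\mathcal V-\mathcal V^*\|&<r_{i+1}\\ \|Y-H_{i+1}^*\|&<r_{i+1}\end{aligned}\right\}
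\ \Longrightarrow\ \Phi_i(\mathcal V,Y)\text{ exists and }\|\Phi_i(\mathcal V,Y)-H_i^*\|<r_i. \tag{9}
$$

*Invariance.* We show by induction on $k$ that $H^k$ exists and

$$
\|\mathcal V^k-\mathcal V^*\|<r_{N+1},\qquad \|H_i^k-H_i^*\|<r_i\quad\text{for all }i. \tag{10}
$$

By (5),

$$
H_i^0=\big(J_i(\mathcal V^0)-\Theta_{i+1(bc)}(\mathcal V^0)-h_{i+1}^0\big)^{-1}.
$$

This expression equals $H_i^*$ at $(\mathcal V^0,h^0)=(\mathcal V^*,0)$, and by Lemma 1 it is defined and continuous nearby. So (10) holds at $k=0$ for all sufficiently small $\delta_{\mathcal V}$ and $\delta_h$.

If (10) holds at $k$, then $\omega_k\le\frac12$ by the choice of $r_1$, and (8) gives $\|\mathcal V^{k+1}-\mathcal V^*\|<r_{N+1}$. By (4) and (9), each $H_i^{k+1}$ then exists and satisfies $\|H_i^{k+1}-H_i^*\|<r_i$. This completes the induction. Consequently, $\omega_k\le\frac12$ for all $k$, and $\mathcal V^k\to\mathcal V^*$.

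*Rate.* By (4) and the continuity of $\Phi_i$, the limit $H_{i+1}^k\to H_{i+1}^*$ implies $H_i^k\to H_i^*$. Since $H_{N+1}^k=H_{N+1}^*=0$, this applies successively to $i=N,\dots,1$. Therefore $\omega_k\to\omega(\mathcal V^*,H^*)=0$. □

**Remark 1.** Assumption 1 loses no generality. The original statement allows $\mathcal V^0=\mathcal V^*$, and defining $h^0$ there requires $H_{(bc)}(\mathcal V^*)$ to exist. By (A.1), this forces every $J_{i:N}(\mathcal V^*)$ to be nonsingular. Theorem 1 thus covers every problem for which the original statement is meaningful.

The original article infers this nonsingularity from the isolation of $\mathcal V^*$, but it has to be read as a hypothesis. For example, take $N=2$, scalar $u$ and $x$, no constraint $C$, and

$$
\bar x_0=0,\quad L=\tfrac12(u^2+x^2),\quad\varphi=0,\quad\mathscr F=p(u-x),\quad (p_1,p_2)=(1,0).
$$

Then $\mathcal U=(u_1-x_1,\ u_1+\lambda_1,\ \lambda_2+x_1-\lambda_1,\ x_1,\ u_2,\ x_2)$ is an invertible linear map, so its zero is isolated. Yet $J_2=\operatorname{diag}(0,1,1)$ is singular, and Step 1 cannot be executed from any starting point.

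**Remark 2.** The original Assumption 2, which asks for a Lipschitz constant for $\mathcal U$ and a bound on $\|J^{-1}\|$, is not used here. Neither is the quadratic remainder estimate (18) of the original proof. That proof also keeps $h^k$ small by appealing to its Lemma 3, which states that $h^k\to0$ if the iterates converge. Here the radii (9) give invariance before convergence is known, and $h^k\to0$ follows afterwards from (5), Lemma 1, and $H^k\to H^*$.

## 5. Conclusion

For twice continuously differentiable problem functions and nonsingular tail Jacobians at the solution, local superlinear convergence of the parallel method rests on two facts. With exact stage matrices, the three steps of the algorithm invert the Jacobian. The delayed recursion for those matrices passes information in only one direction along the horizon. Choosing radii from the first stage to the last gives convergence, and taking limits from the last stage to the first gives the rate. As in the original theorem, the radii are not explicit and may depend on $N$.

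## Appendix A. Proof of Lemma 1

We use downward induction on $i$. Suppose that $H_{j(bc)}$ is defined and continuous near $\mathcal V^*$ for all $j>i$, which is trivial for $i=N$. For $j=i,\dots,N$, put

$$
X_j:=J_j(\mathcal V^*)-\Theta_{j+1(bc)}(\mathcal V^*).
$$

Then $X_j^{-1}=H_{j(bc)}(\mathcal V^*)$ for $j>i$. In $J_{i:N}(\mathcal V^*)$, subtract $\mathcal B_UX_{j+1}^{-1}$ times block row $j+1$ from block row $j$, successively for $j=N-1,\dots,i$. The result is block lower triangular with diagonal blocks $X_i,\dots,X_N$, so

$$
\det J_{i:N}(\mathcal V^*)=\det X_i\cdots\det X_N. \tag{A.1}
$$

By Assumption 1, $X_i$ is nonsingular. Hence $H_{i(bc)}=(J_i-\Theta_{i+1(bc)})^{-1}$ is defined and continuous near $\mathcal V^*$. □

## Appendix B. Proof of Lemma 2

The matrices $I+HJ_U$ and $I+HJ_L$ are triangular with unit diagonal, so $P$ is defined and continuous. The three steps of Algorithm 1 read

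$$
a=-H^k\mathcal U(\mathcal V^k),\qquad (I+H^kJ_U)\,b=a,\qquad (I+H^kJ_L)\,c=b,
$$

which proves (6).

Now let $H=H_{(bc)}(\mathcal V)$. The matrix $J_UHJ_L$ is block diagonal with $i$-th block $\mathcal B_UH_{i+1(bc)}(\mathcal V)\mathcal B_L$. Thus (3) says that $H^{-1}+J_UHJ_L=\operatorname{diag}(J_1(\mathcal V),\dots,J_N(\mathcal V))$. By (2),

$$
(I+HJ_U)(I+HJ_L)=H\big(H^{-1}+J_UHJ_L+J_U+J_L\big)=HJ(\mathcal V).
$$

Multiplying on the left by $(I+HJ_L)^{-1}(I+HJ_U)^{-1}$ gives (7). □
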